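# Adaptive Unwinding-Free Quadrotor Control at the Minimal Worst-Case Tilt Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sliding mode control can bound the tracking errors of a quadrotor without a known disturbance bound. This paper determines how fast any controller must turn the thrust axis to do so, and attains that rate adaptively. We use the rigid-body model with exact state feedback, nonnegative thrust, and no upper limits on the inputs. The load, which is the acceleration that the thrust has to supply, may be any measurable signal of norm at most $A$. The position sliding variable, of slope $\lambda$, must be ultimately bounded by $\varepsilon<A/(2\lambda)$. Over all causal controllers with a finite ultimate thrust bound, the least worst-case ultimate tilt rate is $c_\infty A/\varepsilon$, up to an additive error of $2c_\infty\lambda$, where $c_\infty=\sqrt{1+(1+\pi/2)^2}\approx2.758$. In the limit of small $\varepsilon$ and least possible thrust, the constant becomes $3\pi/2-1\approx3.712$. Two adaptive, unwinding-free controllers come arbitrarily close to these constants without knowing $A$ or the inertia. The first does not need the mass either. From every initial state and under all bounded disturbances, both bring the tracking errors into a prescribed neighborhood of zero in a prescribed time. This strengthens the ultimate boundedness theorem of Yazdanshenas and Faieghi.

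## I. Introduction

### A. Motivation

An adaptive switching gain should be large enough to reject the disturbance, and not much larger. For a fully actuated system, the necessary level is the size of the disturbance. A quadrotor can push along only one body axis, so it also has to turn, and the necessary level is less evident.

Yazdanshenas and Faieghi [1] propose an adaptive quaternion sliding mode controller whose gains can rise and fall. Their main result, Theorem 4 of [1], states that the position, velocity, attitude, and angular velocity errors are globally uniformly ultimately bounded under disturbances with unknown bounds. The ultimate bound depends on the unknown uncertainty, and the gains are not compared with any necessary level. The commanded force is assumed never to vanish, and the controller uses acceleration and jerk errors. The proof also identifies the commanded force with the actual thrust vector, which is valid only when the two are aligned.

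This leaves two questions. How much effort does a given accuracy require? Can a controller reach that level without knowing the disturbance bound or the model?

### B. Contributions

We answer both questions for the thrust and for the *tilt rate*, the speed at which the thrust axis turns. We keep the plant and the sliding surfaces of [1], with scalar slopes, and replace the feedback and adaptation laws. As in the theorems of [1], the state is measured exactly and the inputs have no upper limits.

i. We bound from below the ultimate tilt rate of every causal controller that achieves accuracy $\varepsilon$, with a finite thrust bound, for all loads of norm at most $A$. To leading order in $1/\varepsilon$, the bound is $c_\infty A/\varepsilon$. It rises to $c_1A/\varepsilon$ as the thrust bound approaches its least possible value $mA$, where $m$ is the mass. The constants are
$$c_\infty=\sqrt{1+\ell^2},\qquad \ell=1+\frac\pi2,\qquad c_1=\frac{3\pi}2-1 .$$

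ii. We give an adaptive law that attains $c_\infty$ within any chosen margin. It needs no information on the mass, the inertia, or the disturbance bounds.

iii. We give a second law that attains the thrust $mA$ and the constant $c_1$ together, in the same sense, when the nominal mass is exact. Otherwise it loses at most the ratio of the two masses.

iv. Both laws achieve prescribed error bounds in a prescribed time from every initial state. They use no acceleration measurement and remain defined in free fall.

Optimality here is in the worst case over a ball of loads, which includes loads that point downward. We prove that the moment and the yaw rate are bounded, but not that they are optimal.

## II. Related Work

### A. Global tracking with one thrust axis

Our attitude sliding surface is due to Lopez and Slotine [2], and our heading convention is that of Lee et al. [3]. Hybrid controllers give global tracking when the commanded thrust is kept away from zero [4], [5]. The recent design [5] respects input limits and is robust to small perturbations. Aguiar and Hespanha [6] obtain global tracking with arbitrarily small error, without a sign constraint on the thrust. Willebeek-LeMair and Woolsey [7] obtain global practical tracking through free fall with one-sided thrust. They take angular acceleration as an input and leave input-to-state bounds for future work. These papers do not determine the angular rate that a given accuracy requires.

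### B. Adaptive gains

Switching gains that can decrease were studied by Plestan et al. [8]. We use gains that depend on the distance to a barrier, an idea from funnel control [9] and barrier-function sliding mode control [10]. Cascades of such gains are standard in prescribed performance control [11]. Lapandić et al. [12] apply them to a quadrotor with an unknown model, assuming that along the closed loop the thrust does not vanish and roll and pitch stay below $90^\circ$. Our contribution is the shape of the barriers and the proof that this shape is optimal.

### C. Pursuit and surveillance games

In velocity space, our problem is a surveillance game. A pursuer that moves only forward and has a bounded turn rate must stay near an omnidirectional evader. Involutes of circles as semipermeable curves go back to Isaacs [13]. Related planar games have been studied for a pursuer with a bounded turning radius [14] and for a differential-drive pursuer [15]. Tracking error bounds are computed numerically from such games in [16].

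We also borrow two tools. The extremal condition in Section VI is a form of the discriminating-domain condition [17], and the switch between two axes in Section VII follows synergistic hybrid control [18]. We are not aware of an earlier derivation of $c_\infty$ or $c_1$ for this problem.

## III. Preliminaries

### A. Notations

We write $s_+=\max\{s,0\}$ and $\operatorname{sat}(s)=\min\{s_+,1\}$. The function $\operatorname{sgn}_+$ equals $1$ on $[0,\infty)$ and $-1$ elsewhere. The standard basis is $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and $\mathbf v^\times$ is the cross-product matrix. The *ultimate bound* of a signal is
$$\|\mathbf v\|_u=\limsup_{t\to\infty}\|\mathbf v(t)\|.$$
Suprema and upper limits are essential, and differential relations hold almost everywhere.

### B. Quadrotor dynamics

Let $\boldsymbol\xi$, $\boldsymbol\nu$, $\mathbf q=[q_w,\vec{\mathbf q}^\top]^\top$, and $\boldsymbol\omega$ be the position, velocity, unit attitude quaternion, and body angular velocity. Let $\mathbf R=[\mathbf b_1,\mathbf b_2,\mathbf b_3]$ be the rotation matrix of $\mathbf q$. The model of [1] is
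$$
\begin{aligned}
\dot{\boldsymbol\xi}&=\boldsymbol\nu, &\dot{\boldsymbol\nu}&=-g\mathbf e_3+\tfrac fm\mathbf b_3+\mathbf d_a,\\
\dot{\mathbf q}&=\tfrac12\mathbf q\otimes[0,\boldsymbol\omega^\top]^\top, &\dot{\boldsymbol\omega}&=\mathbf J^{-1}(-\boldsymbol\omega\times\mathbf J\boldsymbol\omega+\boldsymbol\tau)+\mathbf d_\alpha .
\end{aligned}\tag{1}
$$
The inputs are the thrust $f\ge0$ and the moment $\boldsymbol\tau\in\mathbb R^3$. The tilt rate is $\|\dot{\mathbf b}_3\|=(\omega_1^2+\omega_2^2)^{1/2}$.

### C. Barrier gains

All adaptive gains have the form
$$B(v)=\frac{k\,v_+}{1-v},\qquad v<1,$$
where $k>0$ is arbitrary and may differ from one gain to another. An expression $B(\cdot)\,\mathbf v/\|\mathbf v\|$ is read as zero when its gain is zero.

**Lemma 1 (Gain bounds).** *Let $v:[0,t^\star)\to(-\infty,1)$ be locally absolutely continuous, apart from locally finitely many downward jumps. Let $\kappa>0$ and $D(t)\ge0$. Suppose that $\dot v\le\kappa(D-B(v))$ whenever $B(v)>D$. Then, for $0<H\le t$,*
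$$B(v(t))\le\max\Big\{B(v(0)),\sup_{[0,t]}D\Big\},\qquad B(v(t))\le\sup_{[t-H,t]}D+\frac1{\kappa H}.$$
*In particular, $\|B(v)\|_u\le\|D\|_u$ if $t^\star=\infty$.*

*Proof.* Suppose that $D\le\bar D$ on an interval ending at $t$, and that $B(v(t))=\bar D+e$ with $e>0$. Since $v$ cannot increase while $B(v)>\bar D$, we have $B(v)\ge\bar D+e$ on the whole interval. This gives the first bound. On that interval, $v$ lies in $(0,1)$ and decreases at rate at least $\kappa e$. If the interval has length $H$, then $\kappa eH<1$. ∎

### D. Involute functions

For a vector $\mathbf y$ and a unit axis $\mathbf e$, put
$$x=\mathbf y\cdot\mathbf e,\qquad z=\|\mathbf e\times\mathbf y\|,\qquad r=\|\mathbf y\|,$$
and let $\theta\in[0,\pi]$ be the angle between them. For a function $U(x,z)$ we have $U_\theta=xU_z-zU_x$. Turning $\mathbf e$ at speed $\Omega$ changes $U$ at a rate of magnitude at most $\Omega|U_\theta|$. Turning it toward $\mathbf y$ gives the rate $-\Omega U_\theta$.

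Let $G(r)=\sqrt{r^2-1}-\arccos(1/r)$ for $r\ge1$, and $G(r)=0$ otherwise. This function is $C^1$, with $G'(r)=\sqrt{(1-r^{-2})_+}$. For $\mu\in[1,5/4]\cup\{\infty\}$ and $r>0$, define
$$
V_\mu=\begin{cases}
\theta+G(r), & x\le1,\\[2pt]
\mu+\arctan\frac{z-\mu}{x}+G\big(\sqrt{x^2+(z-\mu)^2}\big), & x>1,\ \mu<\infty,\\[2pt]
z, & x>1,\ \mu=\infty .
\end{cases}\tag{2}
$$
Call $\{x\le1,\ r\ge1\}$ the *rear region*, and set $\mu'=0$ there. For finite $\mu$, call $\{x>1\}$ the *front region*, and set $\mu'=\mu$ there. In either region, write the length of $(x,z-\mu')$ as $\sqrt{1+L^2}$ with $L\ge0$. Let $\varphi$ be its polar angle plus $\arcsin(1/\sqrt{1+L^2})$. Then
$$x=L\cos\varphi+\sin\varphi,\qquad z=\mu'+L\sin\varphi-\cos\varphi,\qquad V_\mu=\mu'+L+\varphi-\tfrac\pi2. \tag{3}$$
We have $\varphi\in[\pi/2,3\pi/2]$ in the rear and $|\varphi|<\pi/2$ in the front. Projecting $(x,z)$ onto $(\cos\varphi,\sin\varphi)$ gives
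$$r\ge L+\mu'\sin\varphi. \tag{4}$$

**Lemma 2 (Geometry of $V=V_\mu$).**

*(a) In the rear and front regions, $\nabla V=(\cos\varphi,\sin\varphi)$ and $V_\theta=1-\mu'\cos\varphi$. The function $V$ is convex along segments in $\{x\le1,\ r>1\}$, and is $C^1$ across $\{x=1,\ z>5/4\}$.*

*(b) On $\{x\le1\}$, $V$ is nonincreasing in $x$, $V(1,z)=z$, and $r^2\le1+V^2$. Also, $V\ge\ell$ for $x\le-1$, and $V(-1,1)=\ell$.*

*(c) If $r\le2$ and $\theta\le\pi/2$, then $V<2.3$.*

*(d) Let $\mu=1$ and $\alpha\ge0$. Then $\varphi\ge0$ in the front, and $V\le\pi+\alpha$ implies $r\le c_1+\alpha$.*

*Proof.* (a) Put $\mathbf n=(\cos\varphi,\sin\varphi)$ and $\mathbf n_\perp=(-\sin\varphi,\cos\varphi)$. By (3),
$$d(x,z)=(dL+d\varphi)\,\mathbf n+L\,d\varphi\,\mathbf n_\perp .$$
Hence $V$ has gradient $\mathbf n$ and Hessian $\mathbf n_\perp\mathbf n_\perp^\top/L$. The formula for $V_\theta$ follows from (3). On $\{x=1,\ z>5/4\}$, every branch of (2) has value $z$ and gradient $(0,1)$.

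(b) In the rear, $\cos\varphi\le0$ and $V\ge L$. For $r<1$ we have $V=\theta$, which is nonincreasing in $x$. Substitution gives $V(1,z)=z$ and $V(-1,z)=\pi+z-2\arctan z$. The latter has its minimum $\ell$ at $z=1$.

(c) For $x\le1$, we have $V\le\pi/2+G(2)<2.26$. For $x>1$, we have $V\le r$. This is clear for $\mu=\infty$. For finite $\mu$, put $u=\pi/2-\varphi$. Then (3) and (4) give $V\le r+\mu(1-\cos u)-u$, and $1-\cos u\le4u/5$.

(d) If $\varphi<0$ and $x>1$, then (3) gives $L>1$ and $z<0$, which is impossible. For $x\le1$, the radius bound follows from (b). In the front,
$$r^2=(L+\sin\varphi)^2+(1-\cos\varphi)^2,\qquad L\le\bar L:=c_1+\alpha-\varphi .$$
With $\bar L$ in place of $L$, this expression has $\varphi$-derivative $-2\bar L(1-\cos\varphi)\le0$. It equals $(c_1+\alpha)^2$ at $\varphi=0$. ∎

## IV. Problem Statement

A desired position $\boldsymbol\xi_d$ and a desired heading $\mathbf h_d=[\cos\psi_d,\sin\psi_d,0]^\top$ are given. As in [1], the controller generates the desired attitude $\mathbf q_d$. Its angular velocity $\boldsymbol\omega_d$ is expressed in the current body frame. The errors are
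$$\boldsymbol\xi_e=\boldsymbol\xi-\boldsymbol\xi_d,\quad \boldsymbol\nu_e=\boldsymbol\nu-\dot{\boldsymbol\xi}_d,\quad \mathbf q_e=\mathbf q_d^*\otimes\mathbf q,\quad \boldsymbol\omega_e=\boldsymbol\omega-\boldsymbol\omega_d ,$$
and $\vartheta_e\in[0,\pi]$ is the rotation angle of $\mathbf q_e$. For a slope $\lambda>0$, the sliding variables are
$$\mathbf s_\xi=\boldsymbol\nu_e+\lambda\boldsymbol\xi_e,\qquad \mathbf s_q=\boldsymbol\omega_e+\lambda\operatorname{sgn}_+(q_{w_e})\vec{\mathbf q}_e .$$
The translational error satisfies
$$\dot{\boldsymbol\nu}_e=\tfrac fm\mathbf b_3-\mathbf a,\qquad \mathbf a:=g\mathbf e_3+\ddot{\boldsymbol\xi}_d-\mathbf d_a. \tag{5}$$
We call $\mathbf a$ the *load*.

**Problem Statement:** *Find the least worst-case thrust and tilt rate with which $\|\mathbf s_\xi\|_u\le\varepsilon$ can be guaranteed. Attain them with adaptive, unwinding-free controllers that make all four errors as small as prescribed, under the assumptions below.*

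**Assumption 1.** The signals $\dot{\boldsymbol\xi}_d$ and $\psi_d$ are Lipschitz. We write $\Psi$ for the Lipschitz constant of $\psi_d$.

**Assumption 2.** The mass $m>0$ and the symmetric positive definite inertia $\mathbf J$ are constant and unknown. The nominal mass $\hat m$ is any positive number.

**Assumption 3.** The disturbances $\mathbf d_a(t)$ and $\mathbf d_\alpha(t)$ are measurable and bounded, with unknown bounds.

These conditions are no stronger than Assumptions 1–3 of [1]. Besides $\lambda$, the designer chooses an accuracy $\varepsilon>0$, a time $T>0$, and a margin $0<\alpha\le1/100$. The solution has three parts.

i. Theorem 1 makes the vehicle follow a guide frame with almost no increase in ultimate tilt rate.

ii. Theorem 2 gives the lower bounds.

iii. Theorem 3, the main result, steers the guide frame so as to attain them.

## V. Attitude Control

The position loop will supply a *guide frame* $\mathbf R_g$, with
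$$\dot{\mathbf R}_g=\mathbf R_g\boldsymbol\omega_g^\times,\qquad \mathbf R_g(0)=\mathbf R(0),\qquad \mathbf b_{3g}=\mathbf R_g\mathbf e_3 .$$
The rate $\boldsymbol\omega_g$ is locally bounded but may jump. We first smooth the guide axis, then add the heading, and finally choose the moment.

Let $\mathbf R_t(0)=\mathbf R(0)$ and $\mathbf b_{3d}=\mathbf R_t\mathbf e_3$. With $\vartheta$ the angle between $\mathbf b_{3d}$ and $\mathbf b_{3g}$, set
$$\dot{\mathbf R}_t=\boldsymbol\varpi^\times\mathbf R_t,\qquad \boldsymbol\varpi=B(\vartheta/\alpha)\frac{\mathbf b_{3d}\times\mathbf b_{3g}}{\|\mathbf b_{3d}\times\mathbf b_{3g}\|}. \tag{6}$$

For the heading, let $\beta=(1-t/T)_+$ and define the complex signal
$$\zeta=\beta+(1-\beta)\big(\mathbf h_d\cdot\mathbf R_t\mathbf e_1+\mathrm i\,\mathbf h_d\cdot\mathbf R_t\mathbf e_2\big).$$
A continuous angle $\chi_g$, with $\chi_g(0)=0$, alternates between two modes. The *follow* mode starts at $t=0$. If it last started at $t_j$, then
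$$\chi_g(t)=\arg\zeta(t)+\Delta_j\min_{[t_j,t]}\big(3-|\zeta|/\alpha\big)_+ . \tag{7}$$
Here $\arg\zeta$ is the continuous branch for which $\Delta_j:=\chi_g(t_j)-\arg\zeta(t_j)\in(-\pi,\pi]$. When $|\zeta|$ falls to $\alpha$, the *hold* mode starts and $\chi_g$ is frozen. The follow mode resumes when $|\zeta|$ reaches $2\alpha$. Set
$$\dot\chi=B\big(|\chi_g-\chi|/\alpha\big)\operatorname{sgn}(\chi_g-\chi),\qquad\chi(0)=0, \tag{8}$$
$$\mathbf R_d=\mathbf R_t\exp(\chi\mathbf e_3^\times),\qquad \boldsymbol\omega_d=\mathbf R^\top(\boldsymbol\varpi+\dot\chi\,\mathbf b_{3d}).$$
Let $\mathbf q_d$ be a continuous quaternion of $\mathbf R_d$. The moment is
$$\boldsymbol\tau=-B\Big(\frac{\|\mathbf s_q\|}{\phi_q}\Big)\frac{\mathbf s_q}{\|\mathbf s_q\|},\qquad \phi_q(t)=\frac{\lambda\alpha^2}8+\|\boldsymbol\omega(0)\|\Big(1-\frac t{T_q}\Big)_+, \tag{9}$$
where $T_q=\min\{T,\alpha^2/\|\boldsymbol\omega(0)\|\}$, with $T_q=T$ if $\boldsymbol\omega(0)=\mathbf 0$.

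Solutions are understood on the open set where all barrier arguments are below $1$ and $q_{w_e}\ne0$. Every initial state lies in this set, because $\mathbf R_d(0)=\mathbf R(0)$ and $\mathbf s_q(0)=\boldsymbol\omega(0)$.

**Theorem 1 (Attitude control).** *Under Assumptions 1–3, consider a solution of (1) and (6)–(9) on $[0,t^\star)$.*

*(i) At all times, $\vartheta_e\le\alpha^2$ and $\|\mathbf b_3-\mathbf b_{3g}\|\le2\alpha$. For $t\ge T$, we have $\|\boldsymbol\omega_e\|\le\lambda\alpha^2$. If also $\|\mathbf b_{3d}\times\mathbf h_d\|\ge3\alpha$, then $\mathbf R_d\mathbf e_1$ is within angle $\alpha$ of the projection of $\mathbf h_d$ onto $\mathbf b_{3d}^\perp$.*

*(ii) If $\boldsymbol\omega_g$ is bounded, so are $\boldsymbol\omega$, $\boldsymbol\tau$, $\dot\zeta$, and the gains in (6), (8), and (9). If in addition $t^\star=\infty$, then*
$$\|\dot{\mathbf b}_3\|_u\le(1+5\alpha)\|\boldsymbol\omega_g\|_u+\alpha(5\Psi+\lambda). \tag{10}$$

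*Proof.* (i) We have $\dot{\mathbf q}_e=\frac12\mathbf q_e\otimes[0,\boldsymbol\omega_e^\top]^\top$ and $\|\mathbf s_q\|<\phi_q$. Hence
$$\dot\vartheta_e\le\phi_q-\lambda\sin(\vartheta_e/2)\le\phi_q-\lambda\vartheta_e/\pi .$$
When $\vartheta_e\ge\alpha^2/2$, the right side is at most the transient term of $\phi_q$. That term has integral at most $\alpha^2/2$, so $\vartheta_e\le\alpha^2$. The bounds on $\mathbf b_3-\mathbf b_{3g}$ and $\boldsymbol\omega_e$ follow from $\vartheta<\alpha$ and the definition of $\mathbf s_q$.

For $t\ge T$, we have $|\zeta|=\|\mathbf b_{3d}\times\mathbf h_d\|$. If this is at least $3\alpha$, then (7) gives $\chi_g=\arg\zeta$. The heading claim follows from $|\chi-\chi_g|<\alpha$.

(ii) The laws (6)–(8) give
$$\dot\vartheta\le\|\boldsymbol\omega_g\|-B(\vartheta/\alpha),\qquad \tfrac d{dt}|\chi_g-\chi|\le\frac{1+\pi}{\alpha}|\dot\zeta|-B\big(|\chi_g-\chi|/\alpha\big).$$
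Moreover, $|\dot\zeta|\le\|\boldsymbol\varpi\|+\Psi+2|\dot\beta|$. By Lemma 1, $\boldsymbol\varpi$ and $\dot\chi$ are bounded. If $t^\star=\infty$, then
$$\|\boldsymbol\varpi\|_u\le\|\boldsymbol\omega_g\|_u,\qquad\|\dot\chi\|_u\le\frac5\alpha\big(\|\boldsymbol\omega_g\|_u+\Psi\big).$$
Both barrier arguments stay away from $1$, so $\boldsymbol\varpi$ and $\dot\chi$ are Lipschitz in time. Since $\boldsymbol\omega_e$ is bounded, so are $\boldsymbol\omega$ and $\dot{\boldsymbol\omega}_d$.

Consequently, $\dot{\mathbf s}_q=\mathbf J^{-1}\boldsymbol\tau+\boldsymbol\delta_q$ with $\boldsymbol\delta_q$ bounded. For $v=\|\mathbf s_q\|/\phi_q$, this gives
$$\phi_q\dot v\le\|\boldsymbol\delta_q\|+|\dot\phi_q|-B(v)/\lambda_{\max}(\mathbf J).$$
Lemma 1, with $1/\kappa=\lambda_{\max}(\mathbf J)\phi_q(0)$, bounds $\|\boldsymbol\tau\|=B(v)$. Finally,
$$\|\dot{\mathbf b}_3\|=\|(\boldsymbol\varpi+\dot\chi\,\mathbf b_{3d}+\mathbf R\boldsymbol\omega_e)\times\mathbf b_3\|\le\|\boldsymbol\varpi\|+\alpha^2|\dot\chi|+\|\boldsymbol\omega_e\|,$$
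which yields (10). ∎

The moment is unchanged when $\mathbf q$ is replaced by $-\mathbf q$, and $\mathbf q_e$ stays near whichever of $\pm[1,0,0,0]^\top$ it starts from. The attitude loop is therefore unwinding-free.

## VI. Limits of 6-DOF Flight Control

Fix the model, the reference, and the initial state, and let $\mathbf d_\alpha=\mathbf 0$. A *causal controller* is any rule that assigns to each load a flight satisfying (5) on $[0,\infty)$, with $f\ge0$ and $\mathbf b_3$ locally absolutely continuous. Loads that agree up to a time must give flights that agree up to that time. Such a controller may know the model and the load bound, measure the current disturbance, and use unlimited moments.

**Theorem 2 (Necessary thrust and tilt rate).** *Let $A_-=A-2\lambda\varepsilon>0$, and let $\bar F$ and $\Omega$ be finite. Suppose that a causal controller achieves*
$$\|\mathbf s_\xi\|_u\le\varepsilon,\qquad\|f\|_u\le m\bar F,\qquad\|\dot{\mathbf b}_3\|_u\le\Omega$$
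*for every measurable load with $\|\mathbf a(t)\|\le A$. Then $\bar F\ge A$ and, with $\mu=\bar F/A_-$,*
$$\Omega\ge\max\Big\{c_\infty,\ \frac{3\pi}2-\mu-\sqrt{\mu^2-1}\Big\}\frac{A_-}\varepsilon. \tag{11}$$

*Proof.* From $\dot{\boldsymbol\xi}_e=-\lambda\boldsymbol\xi_e+\mathbf s_\xi$ we get $\|\boldsymbol\nu_e\|_u\le2\varepsilon$. Averaging (5) under a constant load of norm $A$ then gives $\bar F\ge A$. We prove (11) in four steps.

*Step 1: A compact reachable set.* Choose $\varepsilon_1>\varepsilon$, $F_1>\bar F$, $\Omega_1>\Omega$, and $0<A_1<A-2\lambda\varepsilon_1$. Every flight eventually satisfies
$$\|\mathbf s_\xi\|\le\varepsilon_1,\quad\|\boldsymbol\nu_e\|\le2\varepsilon_1,\quad f\le mF_1,\quad\|\dot{\mathbf b}_3\|\le\Omega_1. \tag{12}$$
We claim that there is a load history on some $[0,t_0]$ all of whose continuations satisfy (12) after $t_0$. Otherwise, every history could be extended by a finite interval, of length at least one, on which (12) fails on a set of positive measure. Repeating this extension gives a single load. By causality, its flight violates (12) at arbitrarily late times, a contradiction.

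Fix such a history. Put $\mathbf y=-\Omega_1\mathbf s_\xi/A_1$ and $\mu_1=F_1/A_1>1$, and measure time in units of $1/\Omega_1$. After $t_0$,
$$\mathbf y'=\frac{\mathbf a-\lambda\boldsymbol\nu_e}{A_1}-u\,\mathbf b_3,\qquad 0\le u\le\mu_1,\qquad\|\mathbf b_3'\|\le1. \tag{13}$$
Let $\mathcal S$ be the closure of the set of pairs $(\mathbf y,\mathbf b_3)$ reached after $t_0$ under all continuations. We use the coordinates of Section III-D with axis $\mathbf b_3$. The set $\mathcal S$ is compact, and $r\le\varepsilon_1\Omega_1/A_1$ on it.

*Step 2: An extremal condition.* Suppose that $U(x,z)$ attains its maximum over $\mathcal S$ at a point near which it is a $C^1$ function of $(\mathbf y,\mathbf b_3)$. If $\nabla U\neq0$ at that point, we claim that
$$\|\nabla U\|<|U_\theta|+\mu_1(U_x)_+ \tag{14}$$
there. Suppose not, and take the constant load of norm $A$ directed along $\nabla_{\mathbf y}U$ at that point. For all controls allowed by (12) and (13),
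$$U'\ge\frac{A-2\lambda\varepsilon_1}{A_1}\|\nabla U\|-\mu_1(U_x)_+-|U_\theta|>0 .$$
By continuity, a positive lower bound holds in a neighborhood. Speeds are bounded, so applying this load for a fixed short time from any sufficiently close reached pair increases $U$ by a fixed amount. This contradicts maximality.

*Step 3: Points behind the vehicle.* Put $\varphi_0=\arccos(1/\mu_1)$. We show that $\mathcal S$ contains

- a point with $x<0$ and $\theta+G(r)\ge\ell$, and
- a point with $x<0$ and $\theta\ge\pi-\varphi_0$.

First suppose that $\mathcal S$ contains a pair with $\mathbf y=\mathbf 0$. Take a reached pair with $r\le h^2$, and let $\mathbf b^0$ and $\boldsymbol\nu_e^0$ be its axis and velocity error. Apply the admissible load $-A_1\mathbf b^0+\lambda\boldsymbol\nu_e^0$ for a time $h$. Then
$$\mathbf y=-\Big(h+\int u\Big)\mathbf b^0+O(h^2),\qquad \mathbf b_3=\mathbf b^0+O(h).$$
Thus $\theta=\pi-O(h)$, and both claims follow for small $h$.

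Now suppose that $r>0$ on $\mathcal S$. For $U=-r$, condition (14) reads $1<\mu_1(-\cos\theta)_+$, which gives the second point. For the first, minimize the distance $d$ to the ray $\{x\le0,\ z=0\}$. If the minimum is zero, some point has $\theta=\pi$. Otherwise take $U=-d$, which equals $-z$ for $x\le0$ and $-r$ for $x\ge0$. It is $C^1$ off the ray, with $\|\nabla U\|=1$, $U_x\le0$, and $|U_\theta|=(-x)_+$. So (14) forces $x<-1$, and Lemma 2(b) applies.

*Step 4: A distant point.* We treat two choices together. The first is $(V,\ell_0)=(V_\infty,\ell)$. The second, used when $\mu_1\le5/4$, is $(V,\ell_0)=(V_{\mu_1},\pi-\varphi_0)$. In both, $\ell_0>2.49$. For small $\delta>0$, let
$$U=V-\frac{\delta\,(2-r)_+^2}{r}-\frac{(\theta-\pi+\delta)_+^2}{2\delta}.$$
The first correction sends $U$ to $-\infty$ at $r=0$. The second makes $U$ continuously differentiable on the ray $\theta=\pi$.

By Step 3, $\sup_{\mathcal S}U\ge\ell_0-O(\delta)>2.4$. By Lemma 2(a) and (c), $U<2.3$ near every discontinuity of $V$ on the line $x=1$. The maximum is therefore attained, at a point where $r>2$ or $\theta>\pi/2$.

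Suppose that $x\le1$ at this point. There $U$ is $C^1$, with $U_r>0$, $U_r\ge G'(r)$, and $0\le U_\theta\le1$. Hence
$$\|\nabla U\|^2=U_r^2+U_\theta^2/r^2\ge U_\theta^2 .$$
Also $U_x\le0$. For $\theta>\pi/2$, this follows from $U_x=U_r\cos\theta-U_\theta\sin\theta/r$. Otherwise $U=V$ nearby, and Lemma 2(b) applies. These two inequalities contradict (14). Thus $x>1$, $r>2$, and $U=V$ near the maximizer.

*Case (i): $V=V_\infty$.* Here $z\ge\ell-O(\delta)$, so $r\ge c_\infty-O(\delta)$.

*Case (ii): $V=V_{\mu_1}$.* If $\varphi\ge\varphi_0$, then $z>0$ and $0\le\mu_1\cos\varphi\le1$. By Lemma 2(a), both sides of (14) then equal $1$, a contradiction. So $-\pi/2<\varphi<\varphi_0$. On this interval, $\mu_1\sin\varphi-\varphi$ is least at $-\varphi_0$. By (3) and (4),
$$r\ge V+\frac\pi2-\mu_1+\varphi_0-\sqrt{\mu_1^2-1}\ \ge\ \frac{3\pi}2-\mu_1-\sqrt{\mu_1^2-1}-O(\delta).$$

Recall that $r\le\varepsilon_1\Omega_1/A_1$. Let $\delta\to0$, and then let $(\varepsilon_1,F_1,\Omega_1,A_1)\to(\varepsilon,\bar F,\Omega,A_-)$. This proves the first bound in (11) for all $\mu$, and the second for $\mu<5/4$. For $\mu\ge5/4$, the second entry of the maximum is at most $3\pi/2-2<c_\infty$. ∎

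Since (11) diverges as $\varepsilon\to0$, no causal controller achieves $\mathbf s_\xi\to\mathbf 0$ on a ball of loads with fixed finite bounds on thrust and tilt rate.

## VII. Adaptive 6-DOF Flight Control

We now use the level sets from the lower bound as barriers. Their shape does not depend on $A$, which is why the controllers need not know it.

Each law has a scale $\rho>0$. Let $\boldsymbol\xi_0$ be the cubic on $[0,T]$, extended by zero, with
$$\boldsymbol\xi_0(0)=\boldsymbol\xi_e(0),\qquad\dot{\boldsymbol\xi}_0(0)=\boldsymbol\nu_e(0)+2\rho\mathbf R(0)\mathbf e_2,\qquad\boldsymbol\xi_0(T)=\dot{\boldsymbol\xi}_0(T)=\mathbf 0 .$$
Define
$$\mathbf y=-\rho^{-1}\mathbf R_g^\top(\mathbf s_\xi-\dot{\boldsymbol\xi}_0-\lambda\boldsymbol\xi_0),$$
so that $\mathbf y(0)=2\mathbf e_2$.

**Rate-optimal law.** Take $\rho=\varepsilon/(c_\infty+6\alpha)$, and compute $(x,z)$ from $\mathbf y$ with axis $\mathbf e_3$. Let $M=x+1-\frac4\pi(z-1)$. The line $M=0$ joins $(-1,1)$ to $(1,\ell)$. Set
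$$K=B\Big(\frac{\max\{1-z,\ V_\infty-\ell-2\alpha\}}\alpha\Big),\qquad\boldsymbol\omega_g=\frac K\rho\,\frac{\mathbf e_3\times\mathbf y}z,\qquad f=\hat m\,B\Big(\frac M\alpha\Big). \tag{15}$$
This law keeps $(x,z)$ near the region between an involute arc and its chord. Rotation guards the arc, and thrust guards the chord.

**Thrust-optimal law.** Take $\rho=\varepsilon/(c_1+\alpha)$. The axis $\mathbf e$ is one of the two vectors $\cos(3\alpha)\mathbf e_3\pm\sin(3\alpha)\mathbf e_1$. It switches to the other whenever
$$x\le-\tfrac12\quad\text{and}\quad z\le\alpha. \tag{16}$$
Set
$$K=B\Big(\frac{V_1-\pi}\alpha\Big),\qquad\boldsymbol\omega_g=\frac K\rho\,\frac{\mathbf e\times\mathbf y}{\max\{z,\alpha\}},\qquad f=\hat mK\operatorname{sat}\Big(\frac{\partial_xV_1}\alpha-5\Big). \tag{17}$$
Here $K=0$ for $r\le1$, including $\mathbf y=\mathbf 0$, and $f=0$ whenever $K=0$.

**Theorem 3 (Optimal adaptive 6-DOF flight control).** *Let Assumptions 1–3 hold, and fix $\varepsilon,\lambda,T>0$ and $0<\alpha\le1/100$. Apply (6)–(9) together with either (15) or (16)–(17). For every initial state, the closed loop has a unique solution on $[0,\infty)$, and its switching times do not accumulate. The thrust is nonnegative, and $f$, $\boldsymbol\tau$, $\boldsymbol\omega$, and all adaptive gains are bounded. With $A_+=\|\mathbf a\|_u+2\lambda\varepsilon$, the following hold.*

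*(i) For both laws, the conclusions of Theorem 1(i) hold. For all $t\ge T$,*
$$\|\mathbf s_\xi\|\le\varepsilon,\quad\|\boldsymbol\xi_e\|\le\varepsilon/\lambda,\quad\|\boldsymbol\nu_e\|\le2\varepsilon,\quad\vartheta_e\le\alpha^2,\quad\|\boldsymbol\omega_e\|\le\lambda\alpha^2 .$$

*(ii) For the rate-optimal law, $\|K\|_u\le(1+15\alpha)A_+$, $\|f\|_u\le7mA_+$, and*
$$\|\dot{\mathbf b}_3\|_u\le(1+25\alpha)\,c_\infty\frac{A_+}\varepsilon+\alpha(5\Psi+\lambda).$$

*(iii) For the thrust-optimal law, put $\varrho=\max\{1,m/\hat m\}$. Then $\|K\|_u\le(1+8\alpha)\varrho A_+$, and*
$$\|f\|_u\le(1+8\alpha)\max\{m,\hat m\}A_+,\qquad\|\dot{\mathbf b}_3\|_u\le(1+25\alpha)\,\varrho\,c_1\frac{A_+}\varepsilon+\alpha(5\Psi+\lambda).$$

*Proof.* We first bound the errors on the interval of existence, then bound the gains of each law, and finally extend the solution.

*Step 1: Errors.* Initially $(x,z)=(0,2)$. At this point $V_1=V_\infty<2.3$ and $M<0$, so $K(0)=f(0)=0$.

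Between switches, the feedback is locally Lipschitz. For (17), this uses Lemma 2(c): the gain vanishes near the discontinuity of $V_1$ on $x=1$. The running minimum in (7) is Lipschitz in the supremum norm. Picard iteration therefore gives a unique maximal solution on some $[0,t^\star)$, along which all barrier arguments are below $1$.

For (17), this means $V_1<\pi+\alpha$, so $r\le c_1+\alpha$ by Lemma 2(d). For (15), it gives $M<\alpha$ and, with Lemma 2(b),
$$1-\alpha<z\le V_\infty<\ell+3\alpha,\qquad x<1+5\alpha. \tag{18}$$
It follows that $r^2\le(1+5\alpha)^2+(\ell+3\alpha)^2$, directly if $x>1$ and by Lemma 2(b) if $x\le1$. Hence $r\le c_\infty+6\alpha$.

In both cases $\rho r\le\varepsilon$. Since $\boldsymbol\xi_e-\boldsymbol\xi_0$ starts at zero, we obtain
$$\|\boldsymbol\xi_e-\boldsymbol\xi_0\|\le\varepsilon/\lambda,\qquad\|\boldsymbol\nu_e-\dot{\boldsymbol\xi}_0\|\le2\varepsilon .$$
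With Theorem 1(i), this proves (i) on $[0,t^\star)$.

Put $F=f/m$ and $\mathbf w=\mathbf a+\ddot{\boldsymbol\xi}_0-\lambda(\boldsymbol\nu_e-\dot{\boldsymbol\xi}_0)$. Then $\mathbf w$ is bounded, $\|\mathbf w\|\le\|\mathbf a\|+2\lambda\varepsilon$ for $t\ge T$, and
$$\rho\dot{\mathbf y}=-\rho\,\boldsymbol\omega_g\times\mathbf y+\mathbf R_g^\top(\mathbf w-F\mathbf b_3). \tag{19}$$

*Step 2: Gains of the rate-optimal law.* Suppose that $K>0$, and let $U$ be a function attaining the maximum in (15). We claim that
$$\|\nabla U\|=1,\qquad U_\theta\ge1-\alpha,\qquad F\,U_x=0. \tag{20}$$

*Case (i): $U=1-z>0$.* Here $M<\alpha$ gives $x<\alpha-1$. Since $U_\theta=-x$ and $U_x=0$, the claim holds.

*Case (ii): $U=V_\infty-\ell-2\alpha>0$.* If $r\le1$, then $z>1-\alpha$ would give $V_\infty=\theta<\ell$. So $r>1$, and the first two claims follow from (2) and Lemma 2(a). For $x>1$ we have $U_x=0$. It remains to exclude $F>0$ with $x\le1$.

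In that situation $M>0$, so $z<\ell$. By Lemma 2(b), $V_\infty$ is at most its value at the point of the line $M=0$ with the same $z$. If $z\ge1$, that value is at most $\ell$, by convexity along the chord from $(-1,1)$ to $(1,\ell)$. If $1-\alpha<z<1$, the point is within $2\alpha$ of $(-1,1)$, and the value is at most $\ell+2\alpha$. Both contradict $U>0$. This proves (20).

By Theorem 1(i), $\|\mathbf R_g^\top\mathbf b_3-\mathbf e_3\|\le2\alpha$. Thus (19) and (20) give
$$\rho\dot U\le\|\mathbf w\|+2\alpha F-(1-\alpha)K .$$
The maximum in (15) obeys the same inequality almost everywhere on $\{K>0\}$.

Next, $M_x=1$ and $\|\nabla M\|<2$. By (18), $-M_\theta=z+4x/\pi<4$. Hence
$$\rho\dot M\le2\|\mathbf w\|+4K-(1-4\alpha)F .$$
Let $K^\star$, $F^\star$, and $w^\star$ be the suprema of $K$, $F$, and $\|\mathbf w\|$ on $[0,t]$. Since $F$ is a constant multiple of $B(M/\alpha)$, Lemma 1 applies to both inequalities. It gives
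$$(1-\alpha)K^\star\le w^\star+2\alpha F^\star,\qquad(1-4\alpha)F^\star\le2w^\star+4K^\star .$$
Eliminating $F^\star$ yields $(1-13\alpha)K^\star\le w^\star$. Therefore
$$K^\star\le(1+15\alpha)w^\star,\qquad F^\star\le7w^\star. \tag{21}$$
If $t^\star=\infty$, the last assertion of Lemma 1 gives the same inequalities for the ultimate bounds.

*Step 3: Gain of the thrust-optimal law.* Write $V=V_1$. On the set (16), we have $\pi-\theta\le2\alpha$. The two axes are $6\alpha$ apart, so after a switch $4\alpha\le\pi-\theta\le8\alpha$. Thus a switch decreases $V$. Since $r\ge1/2$ on (16), the two switching sets are a positive distance apart.

Suppose that $K>0$ between switches. Then $V>\pi$, so $r>1$. If $z<\alpha$, the failure of (16) gives $x>0$. Lemma 2(c) then gives $r>2$, and hence $x>1$. In this case, (3) and Lemma 2(d) show that
$$0\le V_\theta=1-\cos\varphi\le z<\alpha .$$
Also, $V_z=0$ on the front axis, so $V$ is $C^1$ in $\mathbf y$ at every point under consideration. By (17), the rotation term of (19) contributes
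$$-K\min\{1,z/\alpha\}V_\theta\le-K(V_\theta-\alpha)_+$$
to $\rho\dot V$.

Theorem 1(i) gives $\|\mathbf R_g^\top\mathbf b_3-\mathbf e\|\le5\alpha$. So the thrust term contributes at most
$$-F(V_x-5\alpha)\le-\frac{\hat m}mK\,(V_x-6\alpha)_+ .$$
By Lemma 2(a), $\|\nabla V\|=1$ and $V_\theta+(V_x)_+=1$. Combining these facts,
$$\rho\dot V\le\|\mathbf w\|-\frac{1-7\alpha}\varrho K .$$
By Lemma 1, $K$ is bounded. Moreover, for $H>0$ and $t\ge T+H$,
$$K(t)\le\frac\varrho{1-7\alpha}\Big(\sup_{[t-H,t]}\|\mathbf a\|+2\lambda\varepsilon+\frac{\alpha\rho}H\Big). \tag{22}$$

*Step 4: Continuation and ultimate bounds.* For both laws, $K$ and $f$ are bounded, and $\|\boldsymbol\omega_g\|\le K/\rho$. Theorem 1(ii) bounds the remaining gains, so all barrier arguments stay away from $1$. By Theorem 1(i), $q_{w_e}$ stays away from zero. The signals $\mathbf y$ and $\zeta$ are Lipschitz, so neither kind of switch accumulates. Hence $t^\star=\infty$.

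The bounds on $K$ and $f$ follow from (21), and from (22) with $H\to\infty$ and $f\le\hat mK$. The tilt bounds follow from (10), because for $\alpha\le1/100$,
$$(1+5\alpha)(1+15\alpha)\Big(1+\frac{6\alpha}{c_\infty}\Big)\le1+25\alpha,$$
and the corresponding factor for (17) is smaller. ∎

**Corollary 1 (Exact constants).** *Let $A>2\lambda\varepsilon$. Let $\Omega^\star$ be the infimum of the rates $\Omega$ achievable in Theorem 2 with some finite $\bar F$. For $\eta>0$, let $\Omega^\star_\eta$ be the infimum with $\bar F=(1+\eta)A$. Then*
$$\Big|\Omega^\star-\frac{c_\infty A}\varepsilon\Big|\le2c_\infty\lambda,\qquad\lim_{\eta\to0}\liminf_{\varepsilon\to0}\frac{\varepsilon\Omega^\star_\eta}A=\lim_{\eta\to0}\limsup_{\varepsilon\to0}\frac{\varepsilon\Omega^\star_\eta}A=c_1 .$$

*Proof.* The lower bounds follow from (11). For the upper bounds, let $\alpha\to0$ in Theorem 3(ii), and in Theorem 3(iii) with $\hat m=m$. ∎

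Theorem 3(i) gives the global uniform ultimate boundedness asserted in [1, Theorem 4], with a bound and an entry time chosen by the designer. Parts (ii) and (iii) quantify the absence of overgrowth in the position-loop gains. They involve only the ultimate size of the load, so past gusts and the initial state leave no lasting excess.

If disturbances are instead specified by $\|\mathbf d_a\|\le D$ at hover, with $D>g+2\lambda\varepsilon$, then Theorem 2 applies with $A=D-g$. Theorem 3 applies with $\|\mathbf a\|_u\le D+g$. For this class, the constants are sharp as $D/g\to\infty$. We make no optimality claim for $D\le g$.

## VIII. Conclusion

We determined the worst-case tilt rate needed to keep the position sliding variable within $\varepsilon$ under all loads of norm at most $A$. To leading order, it is $\sqrt{1+(1+\pi/2)^2}\,A/\varepsilon$ with ample thrust and $(3\pi/2-1)A/\varepsilon$ with the least possible thrust. Additional thrust can therefore save only about 26% of the rate. Adaptive, unwinding-free controllers come arbitrarily close to both values without knowing the disturbance bounds or the inertia. Only the second needs the mass to do so.

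The results are theoretical. They do not cover sampling, measurement noise, or the limits of individual rotors, and the bounds on moment and yaw rate grow as $\alpha\to0$. The exact rate at intermediate thrust levels, and for loads confined to a cone about the vertical, remains open.

## References

[1] A. Yazdanshenas and R. Faieghi, "Robust and agile quadrotor flight via adaptive unwinding-free quaternion sliding mode control," arXiv:2508.06568, 2025.

[2] B. T. Lopez and J.-J. E. Slotine, "Sliding on manifolds: Geometric attitude control with quaternions," in *Proc. IEEE ICRA*, 2021.

[3] T. Lee, M. Leok, and N. H. McClamroch, "Geometric tracking control of a quadrotor UAV on SE(3)," in *Proc. IEEE CDC*, 2010.

[4] P. Casau, R. G. Sanfelice, R. Cunha, D. Cabecinhas, and C. Silvestre, "Robust global trajectory tracking for a class of underactuated vehicles," *Automatica*, vol. 58, 2015.

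[5] L. Martins, C. Cardeira, and P. Oliveira, "Robust global position and heading tracking on SE(3) via saturated hybrid feedback," arXiv:2603.18069, 2026.

[6] A. P. Aguiar and J. P. Hespanha, "Position tracking of underactuated vehicles," in *Proc. American Control Conf.*, 2003.

[7] I. J. Willebeek-LeMair and C. A. Woolsey, "Practical complete tracking through gimbaled unidirectional actuation with application to multirotor UAVs," arXiv:2610.31962, 2026.

[8] F. Plestan, Y. Shtessel, V. Brégeault, and A. Poznyak, "New methodologies for adaptive sliding mode control," *Int. J. Control*, vol. 83, 2010.

[9] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[10] H. Obeid, L. M. Fridman, S. Laghrouche, and M. Harmouche, "Barrier function-based adaptive sliding mode control," *Automatica*, vol. 93, 2018.

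[11] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, 2014.

[12] D. Lapandić, C. K. Verginis, D. V. Dimarogonas, and B. Wahlberg, "Robust trajectory tracking for underactuated quadrotors with prescribed performance," arXiv:2206.06275, 2022.

[13] R. Isaacs, *Differential Games*. Wiley, 1965.

[14] J. Lewin and J. V. Breakwell, "The surveillance-evasion game of degree," *J. Optim. Theory Appl.*, vol. 16, 1975.

[15] R. Murrieta-Cid, U. Ruiz, J. L. Marroquin, J.-P. Laumond, and S. Hutchinson, "Tracking an omnidirectional evader with a differential drive robot," *Autonomous Robots*, vol. 31, 2011.

[16] S. L. Herbert, M. Chen, S. Han, S. Bansal, J. F. Fisac, and C. J. Tomlin, "FaSTrack: A modular framework for fast and guaranteed safe motion planning," in *Proc. IEEE CDC*, 2017.

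[17] P. Cardaliaguet, "A differential game with two players and one target," *SIAM J. Control Optim.*, vol. 34, 1996.

[18] C. G. Mayhew and A. R. Teel, "Global stabilization of spherical orientation by synergistic hybrid feedback with application to reduced-attitude tracking for rigid bodies," *Automatica*, vol. 49, 2013.
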